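\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Minimax Optimization without Cross-Smoothness:\\ The Price Is Exactly One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax optimization underlies adversarial training and learning in games. Its fast rates assume that each player's gradient is Lipschitz in the opponent's variable as well as in its own. When this cross-smoothness is dropped, the published guarantees fall back to those of nonsmooth optimization. We determine the first-order complexity of separately smooth problems, in which each gradient is only known to be Lipschitz in its own variable and to have bounded oscillation. For convex-concave problems, the optimal duality gap after $T$ gradient calls is $\Theta(\log T/T)$, and the optimal regret in self-play is $\Theta(\log T)$. The complexity is $\Theta(\log^2(1/\epsilon))$ for strongly-convex-strongly-concave problems and $\Theta(\epsilon^{-2}\log(1/\epsilon))$ for nonconvex-strongly-concave problems. In each case, removing cross-smoothness costs exactly one logarithm. The upper bounds follow from a dimension-free regularity estimate, which also covers multi-player monotone games. The lower bounds hide a logarithmically amplified coupling along a set whose distance function reveals no new information. In the two convex settings they hold for all randomized algorithms.
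\end{abstract}

\section{Introduction}
Adversarial training~\cite{madry}, generative adversarial networks~\cite{gan} and equilibrium computation by self-play~\cite{rs} all lead to the problem
\begin{align}\label{eq:1}
\min_{x\in X}\max_{y\in Y} f(x,y).
\end{align}
The usual smoothness assumption on $f$ has two parts. \emph{Separate smoothness} says that $\nabla_xf$ is Lipschitz in $x$ and $\nabla_yf$ is Lipschitz in $y$. It means that each player faces a smooth problem whatever the opponent does. \emph{Cross-smoothness} says that $\nabla_xf$ is Lipschitz in $y$ and $\nabla_yf$ is Lipschitz in $x$. We call $f$ \emph{jointly smooth} if both hold. The first part does not imply the second, even for bounded convex-concave functions.

\begin{table}[h]
\centering
\caption{Dimension-free \textbf{gradient complexity} and \textbf{regret}, with the other parameters fixed. \textbf{C-C}, \textbf{SC-SC} and \textbf{NC-SC} stand for convex-concave, strongly-convex-strongly-concave and nonconvex-strongly-concave. The entry marked $\dagger$ concerns Lipschitz $f$ and the weaker Moreau-envelope criterion. The lower bound marked $\ddagger$ is for deterministic algorithms.}
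\label{tab:1}
\small
\begin{tabular}{c|c|c|c}
\hline
\textbf{Problem} & \textbf{Jointly smooth} & \textbf{No cross-smoothness} & \textbf{No cross-smoothness}\\
 & (earlier work) & (earlier work) & (this paper)\\ \hline
C-C, gap $\le\epsilon$ & $\Theta(\epsilon^{-1})$ \cite{nem,ox} & $O(\epsilon^{-2})$ \cite{no,rs} & $\Theta(\epsilon^{-1}\log\frac1\epsilon)$\\ \hline
SC-SC, distance $\le\epsilon$ & $\Theta(\log\frac1\epsilon)$ \cite{zhz} & $\tilde O(\epsilon^{-2})$ \cite{yan} & $\Theta(\log^2\frac1\epsilon)$\\ \hline
NC-SC, gradient $\le\epsilon$ & $\Theta(\epsilon^{-2})$ \cite{li,zhang} & $\tilde O(\epsilon^{-4})^\dagger$ \cite{yan} & $\Theta(\epsilon^{-2}\log\frac1\epsilon)^\ddagger$\\ \hline
Regret in self-play & $O(1)$ \cite{hsieh} & $O(\sqrt T)$ \cite{zink} & $\Theta(\log T)$\\ \hline
\end{tabular}
\end{table}

For jointly smooth convex-concave problems, mirror-prox~\cite{nem} and optimistic mirror descent~\cite{rs} reach a duality gap of $O(1/T)$, which is optimal~\cite{ox}. Both methods predict a gradient from an earlier one. Cross-smoothness is what keeps the prediction accurate after the opponent has moved. Accordingly, the H\"older analysis of~\cite{rs} gives the rate $T^{-(1+\gamma)/2}$, where $\gamma$ is the smallest of the four exponents. With no control of the two cross exponents, this is the nonsmooth rate $T^{-1/2}$. Table~\ref{tab:1} shows similar gaps in the other standard settings, and they raise the following question.
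\begin{tcolorbox}
\textbf{Is cross-smoothness necessary for fast rates? What is the optimal complexity of Problem~\eqref{eq:1} when each player's objective is smooth only in its own variable?}
\end{tcolorbox}
We show that cross-smoothness is worth exactly one logarithmic factor. Our contributions are as follows.
\begin{itemize}
\item[(1)] We prove a log-Lipschitz estimate for the gradient field of a separately smooth problem. It has absolute constants and holds up to the boundary of any compact convex set, in the natural norm of that set.
\item[(2)] We derive the upper bounds in the last column of Table~\ref{tab:1}. The $O(\log T)$ regret bound holds for each player of any separately smooth monotone game with bounded losses.
\item[(3)] We prove matching lower bounds, which are the main technical contribution. In particular, no randomized first-order algorithm attains the rate $O(1/T)$ on separately smooth convex-concave problems.
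\end{itemize}

\section{Related Works}
We review the complexity of minimax optimization, and then the relevant regularity theory.

\subsection{Complexity of Minimax Optimization}
The optimistic method goes back to Popov~\cite{popov}. Its use for fast learning in games was developed in~\cite{rs,syr}, and constant individual regret under a Lipschitz gradient field was obtained in~\cite{hsieh,ana}. Several works track the smoothness constants separately~\cite{wl,ha}, and their bounds diverge with the cross constant. Lower bounds for jointly smooth problems were proved in~\cite{ox,zhz} in the convex settings and in~\cite{li,zhang} in the NC-SC setting. More recently, \cite{pan} and \cite{zhou} obtained tight condition-number dependence for nonconvex-P{\L} and stochastic NC-SC problems, again under joint smoothness. These lower bounds do not contain the additional logarithm. Our proofs use the chain technique of~\cite{nes,c1,c2} and the random rotations of~\cite{ws,c1}.

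\subsection{Separate and Joint Regularity}
In fixed dimension, it is classical that bounds on pure derivatives almost control mixed derivatives. This is Bernstein's theorem; see~\cite{krantz}. Similarly, vector fields with bounded symmetric gradient are log-Lipschitz~\cite{reimann}. The Lipschitz endpoint fails~\cite{orn,dlm}, and the standard example is $xy\ln(x^2+y^2)$. Theorem~\ref{th:1} is a version of these positive results that is uniform over the dimension, the norm and the domain. The counterexamples do not by themselves give a complexity lower bound, because an algorithm may pay almost nothing for an isolated singularity.

\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, and $\B$ for a Euclidean unit ball. The distance to a set $P$ is $d_P$. The letters $c,C$ denote positive absolute constants. For $z=(x,y)$, let $F(z)=(\nabla_xf(z),-\nabla_yf(z))$.

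A compact convex set $Z$ has a natural norm on the span of $Z-Z$, with a corresponding dual seminorm:
\[
\|u\|=\min\{s\ge0:u\in s(Z-Z)\},\qquad \|g\|_*=\max_{b,b'\in Z}\ip{g}{b-b'}.
\]
This norm is $|\cdot|/2$ for the unit ball and $|\cdot|_1/2$ for the simplex. For a product $Z=\prod_iZ_i$, we have $\|u\|=\max_i\|u_i\|$ and $\|g\|_*=\sum_i\|g_i\|_*$, where each block carries the norm of its own factor.

\subsection{Some Assumptions}
Throughout, $f$ is continuously differentiable on $Z=X\times Y$.
\begin{assumption}\label{ass:1}
The function $f$ is separately $L$-smooth: for all $x,x'\in X$ and $y,y'\in Y$,
\[
|\nabla_xf(x,y)-\nabla_xf(x',y)|\le L|x-x'|,\qquad |\nabla_yf(x,y)-\nabla_yf(x,y')|\le L|y-y'|.
\]
\end{assumption}
\begin{assumption}\label{ass:2}
We have $|F(z)-F(z')|\le G$ for all $z,z'\in Z$ with $|z-z'|\le1$.
\end{assumption}
Assumption~\ref{ass:2} holds whenever $f$ is $G/2$-Lipschitz, and it imposes no modulus of continuity on $F$. Some normalization of this kind is needed, since a bilinear function has $L=0$ and can be scaled at will. We study three classes of functions satisfying both assumptions.
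\begin{itemize}
\item \textbf{C-C.} Here $Z=\B\times\B$ and $f$ is convex-concave. The error of $\hat z$ is $\Gap(\hat z)=\max_yf(\hat x,y)-\min_xf(x,\hat y)$.
\item \textbf{SC-SC.} Here $Z=\B\times\B$ and $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The error is the distance to the saddle point $z^*$.
\item \textbf{NC-SC.} Here $Z$ is the whole space and $f$ is $\mu$-strongly concave in $y$. Let $y^*(x)=\arg\max_yf(x,y)$ and $\Phi(x)=f(x,y^*(x))$. We assume $\Phi(0)-\inf\Phi\le\Delta$ and $|y^*(0)|\le1$. The error is $|\nabla\Phi(\hat x)|$, where $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ by Danskin's theorem.
\end{itemize}
An algorithm adaptively queries points $z\in Z$, receives $(f(z),\nabla f(z))$, and outputs a point of $Z$. We make no span assumption, and the dimension is unrestricted.

\subsection{Monotone Games}
In an $N$-player game, player $i$ chooses $z_i$ in a compact convex set $Z_i$ and incurs the loss $f_i(z)$. Let $Z=\prod_iZ_i$ and $F=(F_1,\dots,F_N)$, where $F_i=\nabla_{z_i}f_i$.
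\begin{assumption}\label{ass:3}
The field $F$ is continuous and monotone, that is, $\ip{F(z)-F(z')}{z-z'}\ge0$. Moreover, for all $z,z'\in Z$ and all $i$,
\[
\|F_i(z_i,z_{-i})-F_i(z_i',z_{-i})\|_*\le\ell_0\|z_i-z_i'\|,\qquad \|F(z)-F(z')\|_*\le M.
\]
\end{assumption}
The class C-C is a special case, with $N=2$, $\ell_0=4L$ and $M\le CG$. The last condition is automatic for losses in $[0,1]$. Indeed, convexity and smoothness in $z_i$ give $-1-\ell_0/2\le\ip{F_i(z)}{b_i-z_i}\le1$ for all $b_i\in Z_i$, so one can take $M=N(4+\ell_0)$.

\section{Fast Algorithms without Cross-Smoothness}
Separate smoothness bounds the change of $F$ along the direction of motion (Lemma~\ref{lem:1} in the Appendix). The next result controls all other directions.
\begin{theorem}\label{th:1}
Let $Z$ be compact and convex. Suppose that a vector field $F$ satisfies
\[
|\ip{F(z)-F(z')}{z-z'}|\le\ell\|z-z'\|^2\quad\text{and}\quad\|F(z)-F(z')\|_*\le M
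\]
for all $z,z'\in Z$. Then, for $\sigma=\|z-z'\|>0$ and every $r\in(0,1]$,
\[
\|F(z)-F(z')\|_*\le\sigma\Big(4M+48\ell\ln\frac e\sigma\Big)\le\Big(4M+48\ell\ln\frac er\Big)(\sigma+r).
\]
\end{theorem}
Thus $F$ is Lipschitz above any resolution $r$, with a constant that is logarithmic in $1/r$. We exploit this by running optimistic mirror descent~\cite{popov,rs} with a logarithmically smaller step size. In Algorithm~\ref{alg:1}, $\psi_i$ is a regularizer that is $1$-strongly convex in the norm of block $i$, and $D_{\psi_i}$ is its Bregman divergence.

\begin{algorithm}[h]
\caption{Optimistic mirror descent}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\Lambda$ and regularizers $\psi_i$.
\STATE Set $\eta=1/(8\Lambda)$, $z_i^0=\hat z_i^0=\arg\min_{Z_i}\psi_i$ and $g^0=F(z^0)$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Each player $i$ plays $z_i^t=\arg\min_{b\in Z_i}\{\eta\ip{g_i^{t-1}}{b}+D_{\psi_i}(b,\hat z_i^{t-1})\}$.
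\STATE Each player $i$ observes $g_i^t=F_i(z^t)$.
\STATE Each player $i$ sets $\hat z_i^t=\arg\min_{b\in Z_i}\{\eta\ip{g_i^{t}}{b}+D_{\psi_i}(b,\hat z_i^{t-1})\}$.
\ENDFOR
\STATE \textbf{Output:} $\bar z=\frac1T\sum_{t=1}^Tz^t$.
\end{algorithmic}
\end{algorithm}

For SC-SC problems, we restart the Euclidean version of Algorithm~\ref{alg:1} from its own output. For NC-SC problems, we apply the restarted method to the functions $f(x,y)+L|x-x^k|^2$ with warm starts. This proximal reduction is standard~\cite{ljj,zhang}. A constant number of restarts per subproblem will suffice, so no second logarithm appears.

\section{Convergence Analysis}
This section states the upper bounds. Proofs are deferred to the Appendix.

\subsection{Convergence Properties in Monotone Games}
Let $\Omega=\sum_i(\max\psi_i-\min\psi_i)$ and $\mathrm{Reg}_i=\max_{b\in Z_i}\sum_{t=1}^T\ip{g_i^t}{z_i^t-b}$. By convexity, $\mathrm{Reg}_i$ bounds the regret of player $i$ for the losses $f_i$.
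\begin{theorem}\label{th:2}
Under Assumption~\ref{ass:3}, Algorithm~\ref{alg:1} with $\Lambda=4M+48N^2\ell_0\ln(eT)$ guarantees $\mathrm{Reg}_i\le(11\Omega+1)\Lambda$ for every player. In particular, on the class C-C,
\[
\Gap(\bar z)\le C\,\frac{G+L\ln(eT)}{T}.
\]
\end{theorem}
\begin{remark}
The losses need only be defined on $Z$. We can take $\Omega=N/8$ for Euclidean balls, and $\Omega=O(N\log d)$ for simplices in $\R^d$.
\end{remark}

\subsection{Convergence Properties under Strong Concavity}
\begin{theorem}\label{th:3}
Let $0<\epsilon\le\mu/(2G+2L)$. On the class SC-SC, a deterministic algorithm finds $\hat z$ with $|\hat z-z^*|\le\epsilon$ using at most
\[
C\,\frac{G+L\ln(1/\epsilon)}{\mu}\,\ln\frac1\epsilon\quad\text{queries.}
\]
\end{theorem}
\begin{theorem}\label{th:4}
On the class NC-SC, a deterministic algorithm finds $\hat x$ with $|\nabla\Phi(\hat x)|\le\epsilon$ using $O(\epsilon^{-2}\ln(1/\epsilon))$ queries as $\epsilon\to0$. The hidden constant depends only on $L,\mu,G$ and $\Delta$.
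\end{theorem}

\section{Lower Bounds}
We now show that none of these logarithms can be removed.
\begin{theorem}\label{th:5}
Let $G\ge L>0$ and $T\ge1$. For every randomized algorithm making $T$ queries, there is a function in C-C on which, with probability at least $1/2$,
\[
\Gap(\hat z)\ge c\,\frac{G+L\ln(eT)}{T}.
\]
\end{theorem}
\begin{theorem}\label{th:6}
Let $G\ge L$, $0<\mu\le cL$ and $0<\epsilon\le1/16$. Suppose that a randomized algorithm makes $T$ queries and achieves $|\hat z-z^*|\le\epsilon$ with probability greater than $1/2$ on every function in SC-SC. Then
\[
T\ge c\,\frac{G+L\ln(1/\epsilon)}{\mu}\,\ln\frac1\epsilon .
\]
\end{theorem}
\begin{theorem}\label{th:7}
Let $G,\Delta\ge L$, $0<\mu\le cL$ and $0<\epsilon\le cL$. Any deterministic algorithm that achieves $|\nabla\Phi(\hat x)|\le\epsilon$ on every function in NC-SC makes at least $c(L/\epsilon)^2\ln(L/\epsilon)$ queries in the worst case.
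\end{theorem}
\begin{remark}
Theorems~\ref{th:5} and~\ref{th:6} match Theorems~\ref{th:2} and~\ref{th:3} up to absolute constants in the stated ranges. Theorem~\ref{th:7} matches Theorem~\ref{th:4} in $\epsilon$ only. In a zero-sum game, the two regrets add up to at least $T\cdot\Gap(\bar z)$. Hence, for any dynamics with gradient feedback, there is a game in which some player has regret $\Omega(\log T)$ with probability at least $1/2$.
\end{remark}
\begin{remark}
For deterministic algorithms, Theorem~\ref{th:5} holds in dimension $O(T)$. For randomized algorithms, our proof requires an exponentially large dimension.
\end{remark}
\begin{remark}
The instance for Theorem~\ref{th:5} multiplies a bilinear chain by the logarithm of the inverse distance to the set of bounded, nonnegative, decreasing sequences. This set has three useful properties. The bilinear form and its gradient are small on it, so the multiplier preserves separate smoothness. Projection onto it preserves trailing zeros, so the multiplier reveals no new coordinate. Finally, its elements have small total variation. This lets us restore convexity and concavity while adding only $O(1/T)$ uniform curvature, which is too little to make the chain easy.
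\end{remark}

\section{Conclusion}
We determined how the complexity of separately smooth minimax optimization depends on the accuracy in three standard settings. In each of them, dropping cross-smoothness costs one logarithmic factor, and this cost is unavoidable. For NC-SC problems, the sharp dependence on the condition number and a lower bound for randomized algorithms remain open.

\appendix
\section{Appendix: Proofs of the Upper Bounds}

\begin{lemma}\label{lem:1}
(a) Assumption~\ref{ass:1} implies $|\ip{F(z)-F(z')}{z-z'}|\le L|z-z'|^2$.

(b) Assumption~\ref{ass:3} implies $0\le\ip{F(z)-F(z')}{z-z'}\le N^2\ell_0\|z-z'\|^2$.
\end{lemma}
\begin{proof}
(a) Expanding $f(x',y)$ in $x$ and $f(x,y')$ in $y$ around $z$ gives
\[
\big|f(x',y)-f(x,y')-\ip{F(z)}{z'-z}\big|\le\tfrac L2|z-z'|^2 .
\]
Exchange $z$ and $z'$ and add the two expressions. The function values cancel.

(b) By continuity, we may take $z,z'$ in the relative interior of $Z$. Mollify $F$ within the affine hull of $Z$. Near the segment $[z,z']$, this preserves monotonicity and the own-block Lipschitz bounds. Let $J$ be the Jacobian of the mollified field at a point of the segment. The quadratic form $Q(u)=\ip{Ju}{u}$ is nonnegative, so $\sqrt Q$ is a seminorm. It is at most $\sqrt{\ell_0}\|u_i\|$ on vectors supported in block $i$. The triangle inequality gives $Q(u)\le N^2\ell_0\|u\|^2$. Integrate along the segment and let the mollification radius tend to zero.
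\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Fix $z,a,b\in Z$, and put $u=a-z$ and $w=b-z$. For $s,t\in(0,1]$, define
\[
\alpha(s)=\tfrac1s\ip{F(z+su)-F(z)}{w},\qquad\beta(t)=\tfrac1t\ip{F(z+tw)-F(z)}{u}.
\]
Write $\omega(p,p')=\ip{F(p)-F(p')}{p-p'}$. Expanding the inner products gives
\[
st\,(\alpha(s)+\beta(t))=\omega(z+su,z)+\omega(z+tw,z)-\omega(z+su,z+tw).
\]
For $t\le s$, we have $su-tw=s\big(a-(z+\frac tsw)\big)\in s(Z-Z)$. Therefore
\[
|\alpha(s)+\beta(t)|\le\ell\,\frac{2s^2+t^2}{st}.
\]
Using this at $(s,t)$ and at $(t,t)$, we get $|\alpha(s)-\alpha(t)|\le8\ell$ whenever $t\le s\le\min(2t,1)$. Since $|\alpha(1)|\le M$, repeated doubling yields
\[
|\alpha(t)|\le M+8\ell\lceil\log_2(1/t)\rceil\le M+12\ell\ln(e/t).
\]
Every $b-b'$ equals $(b-z)-(b'-z)$. Hence
\begin{align}\label{eq:radial}
\|F(z+t(a-z))-F(z)\|_*\le2t\big(M+12\ell\ln(e/t)\big).
\end{align}

Now let $\sigma=\|z-z'\|\in(0,1]$, and write $z'-z=\sigma(a-a')$ with $a,a'\in Z$. For $t=\sigma/(1+\sigma)$, the points $z+t(a-z)$ and $z'+t(a'-z')$ coincide. Apply \eqref{eq:radial} at $z$ and at $z'$. Since $t\le\sigma$ and $t\ln(e/t)$ increases on $(0,1]$, the first inequality follows. The second follows from $\sigma\ln(e/\sigma)\le\sigma\ln(1/r)+r$.
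\end{proof}

\begin{lemma}\label{lem:2}
Let $Z$ be $\B\times\B$ or the whole space. Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for every $r\in(0,1]$,
\begin{align}\label{eq:lip}
|F(z)-F(z')|\le\Lambda\,(|z-z'|+r)\qquad\text{for all }z,z'\in Z
\end{align}
holds with $\Lambda=\Lambda_r:=C(G+L\ln(e/r))$.
\end{lemma}
\begin{proof}
On $\B\times\B$, the natural norm is within absolute factors of $|\cdot|$, and $F$ varies by at most $3G$. Apply Lemma~\ref{lem:1}(a) and Theorem~\ref{th:1}. On the whole space, if $|z-z'|\le1$, apply them to a ball of diameter one containing both points. If $|z-z'|>1$, subdividing the segment gives $|F(z)-F(z')|\le2G|z-z'|$.
\end{proof}

\begin{lemma}[\cite{rs,syr}]\label{lem:3}
If $\psi_i$ is $1$-strongly convex in a norm $\|\cdot\|$, then Algorithm~\ref{alg:1} satisfies, for all $b\in Z_i$,
\[
\sum_{t=1}^T\ip{g_i^t}{z_i^t-b}\le\frac{D_{\psi_i}(b,z_i^0)}\eta+\eta\sum_{t=1}^T\|g_i^t-g_i^{t-1}\|_*^2-\frac1{8\eta}\sum_{t=1}^T\|z_i^t-z_i^{t-1}\|^2 .
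\]
\end{lemma}
\begin{proof}
Drop the index $i$. The optimality conditions of the two updates give
\[
\ip{g^t}{z^t-b}\le\ip{g^t-g^{t-1}}{z^t-\hat z^t}+\frac{D_\psi(b,\hat z^{t-1})-D_\psi(b,\hat z^t)}\eta-\frac{\|z^t-\hat z^t\|^2+\|z^t-\hat z^{t-1}\|^2}{2\eta}.
\]
The first term is at most $\eta\|g^t-g^{t-1}\|_*^2+\|z^t-\hat z^t\|^2/(4\eta)$. Sum over $t$, and use $\|z^t-z^{t-1}\|^2\le2\|z^t-\hat z^{t-1}\|^2+2\|z^{t-1}-\hat z^{t-1}\|^2$.
\end{proof}

\begin{lemma}\label{lem:4}
Let $F$ be continuous and $\mu$-strongly monotone on a closed convex set $Z$, and let it satisfy \eqref{eq:lip} with $\Lambda\ge\mu$. Let $z^*$ be the point with $\ip{F(z^*)}{z-z^*}\ge0$ for all $z\in Z$. Starting from any $z^0\in Z$, one can use $O(j\Lambda/\mu)$ queries to compute $z$ with
\[
|z-z^*|\le2^{-j}|z^0-z^*|+r\sqrt{\Lambda/\mu}.
\]
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:1} with a single block, $\psi=\frac12|\cdot-z^0|^2$ and $T=\lceil16\Lambda/\mu\rceil$. Put $S=\sum_t|z^t-z^{t-1}|^2$. Lemma~\ref{lem:3} in the Euclidean norm gives
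\[
\mu T|\bar z-z^*|^2\le\sum_t\ip{g^t}{z^t-z^*}\le4\Lambda|z^0-z^*|^2+\tfrac\Lambda4(S+Tr^2)-\Lambda S.
\]
Hence $|\bar z-z^*|\le\frac12|z^0-z^*|+\frac r2\sqrt{\Lambda/\mu}$. Perform $j$ such runs, each starting at the previous output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Put $S=\sum_t\|z^t-z^{t-1}\|^2$. Lemma~\ref{lem:1}(b) and Theorem~\ref{th:1} with $r=1/T$ give
\[
\sum_t\sum_i\|g_i^t-g_i^{t-1}\|_*^2\le\sum_t\|g^t-g^{t-1}\|_*^2\le2\Lambda^2(S+1).
\]
Summing Lemma~\ref{lem:3} over the players, we obtain $\sum_i\mathrm{Reg}_i\le\Lambda(8\Omega+\frac14-\frac34S)$.

As in~\cite{hsieh,ana}, we use that the left side is nonnegative. Indeed, the variational inequality of $F$ has a solution $z^*$ by continuity and compactness, and $\ip{g^t}{z^t-z^*}\ge0$ by monotonicity. Thus $S\le(32\Omega+1)/3$. Lemma~\ref{lem:3} for one player now gives
\[
\mathrm{Reg}_i\le8\Lambda\Omega+\tfrac\Lambda4(S+1)\le(11\Omega+1)\Lambda.
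\]
On C-C, take $\psi_i=|\cdot|^2/8$ and use $\Gap(\bar z)\le(\mathrm{Reg}_1+\mathrm{Reg}_2)/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Take $r=c\epsilon^2\mu/(G+L)$. Since $\Lambda_r\le C(G+L)/r$, we have $r\sqrt{\Lambda_r/\mu}\le\epsilon/2$ for small $c$. The condition on $\epsilon$ gives $\ln(e/r)=O(\ln(1/\epsilon))$. Apply Lemmas~\ref{lem:2} and~\ref{lem:4} with $z^0=0$ and $j=\lceil\log_2(4/\epsilon)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:4}]
In this proof, $O(\cdot)$ may depend on $L,\mu,G,\Delta$. Let $\kappa=L/\mu$, $r=\epsilon^2$, $\Lambda=\Lambda_r+2L=O(\ln(1/\epsilon))$ and $\zeta=r\sqrt{\Lambda/\mu}$.

For a center $w$, the field of $f(x,y)+L|x-w|^2$ is $\mu$-strongly monotone and satisfies \eqref{eq:lip}. Let $z(w)=(x(w),y(w))$ be its zero. Then $x(w)$ attains $\Psi(w):=\min_x\{\Phi(x)+L|x-w|^2\}$, and
\[
\nabla\Phi(x(w))=2L(w-x(w)),\qquad|z(w)-z(w')|\le2\kappa|w-w'|.
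\]

Start at $z^0=0$. For $0\le k<J$, compute $z^{k+1}$ by Lemma~\ref{lem:4} with center $x^k$, initial point $z^k$ and $j=\lceil\log_2(12\kappa)\rceil$. Each step costs $O(\ln(1/\epsilon))$ queries. Put
\[
p_k=|z^k-z(x^k)|,\qquad s_k=|x^k-x(x^k)|,\qquad e_k=|z^{k+1}-z(x^k)|.
\]
Then
\[
e_k\le\frac{p_k}{12\kappa}+\zeta,\qquad p_{k+1}\le3\kappa(s_k+e_k),\qquad\Psi(x^{k+1})\le\Psi(x^k)-Ls_k^2+Le_k^2 .
\]
The last inequality uses $x(x^k)$ as a competitor in $\Psi(x^{k+1})$. Also $p_0=O(1)$, because $|x(0)|^2\le\Delta/L$ and $|y(0)|\le1+G(1+|x(0)|)/\mu$. Regarding $p,s,e$ as vectors in $\R^J$, we get
\[
|s|\le\sqrt{\Delta/L}+|e|,\qquad|e|\le\frac{|p|}{12\kappa}+\zeta\sqrt J,\qquad|p|\le p_0+3\kappa(|s|+|e|).
\]
Hence $|p|=O(1+\zeta\sqrt J)$.

The observable quantity $|z^{k+1}-z^k|$ differs from $p_k$ by at most $p_k/2+\zeta$. The index $k$ that minimizes it therefore has $p_k=O(J^{-1/2}+\zeta)$. For a suitable $J=O(\epsilon^{-2})$ and small $\epsilon$, it follows that $|\nabla\Phi(x(x^k))|\le2Lp_k\le\epsilon/2$.

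Finally, Lemma~\ref{lem:4} finds $\hat x$ within $2\zeta$ of $x(x^k)$ using $O(\ln^2(1/\epsilon))$ more queries. Strong concavity and \eqref{eq:lip} give $\mu|y^*(x)-y^*(x')|\le\Lambda(|x-x'|+r)$. Applying \eqref{eq:lip} again,
\[
|\nabla\Phi(\hat x)-\nabla\Phi(x(x^k))|\le\Lambda(1+\Lambda/\mu)(2\zeta+r)=o(\epsilon).\qedhere
\]
\end{proof}

\section{Appendix: Proofs of the Lower Bounds}
All objective functions below have locally Lipschitz gradients. For such functions, convexity and smoothness can be checked by bounding the second derivative almost everywhere along each line.

For $z=(x,y)\in\R^n\times\R^n$, write $z_j=(x_j,y_j)$ and $z_{\ge j}=(z_j,\dots,z_n)$. We call $f$ a \emph{chain} if $\nabla_{z_j}f(z)=0$ whenever $j\ge2$ and $z_{\ge j-1}=0$.

\subsection{Some Useful Lemmas}
\begin{lemma}[Logarithmic amplification]\label{lem:5}
Let $P,Q\subset\R^n$ be nonempty closed convex sets, and let $a\in(0,1)$. Put
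\[
q=d_P(x)^2+d_Q(y)^2,\qquad W(q)=\ln\frac{q+1}{q+a}.
\]
Let $B(x,y)$ be affine in each variable, and suppose that
\begin{align}\label{eq:small}
|B|\le2(q+a),\qquad|\nabla_xB|\le3\sqrt{q+a},\qquad|\nabla_yB|\le3\sqrt{q+a}.
\end{align}
Then $g=W(q)B$ satisfies $|\nabla_xg|,|\nabla_yg|\le5$. Along any line on which only $x$ or only $y$ moves, with velocity $u$, we have almost everywhere
\[
|g''|\le8q''+\frac{(B')^2}{q+a},\qquad0\le q''\le2|u|^2 .
\]
\end{lemma}
\begin{proof}
Let dots denote derivatives in $q$. Using $\ln(1+t)\le\sqrt t$, we have
\begin{align}\label{eq:W}
0\le W\le\frac1{\sqrt{q+a}},\qquad|\dot W|\le\frac1{(q+a)(q+1)},\qquad0\le\ddot W\le\frac1{(q+a)^2}.
\end{align}
Since $|\nabla_xq|\le2\sqrt q$, it follows that $|\nabla_xg|\le3+4\sqrt q/(q+1)\le5$. The same holds for $y$.

A squared distance to a convex set is convex and $2$-smooth, which gives the bounds on $q''$. The distance $d$ that varies along the line is convex, so $q''\ge2(d')^2$. Hence $(q')^2=4d^2(d')^2\le2qq''$. Now
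\[
g''=2\dot Wq'B'+B\big(\dot Wq''+\ddot W(q')^2\big).
\]
In absolute value, the first term is at most $((q')^2+(B')^2)/(q+a)\le2q''+(B')^2/(q+a)$. The second is at most $2q''+4q''$.
\end{proof}

The next lemma hides a chain by a rotation, following~\cite{ws,c1}. In part (b), we first make the chain insensitive to tiny coordinates. The gates that do this open over a very long logarithmic scale, so they barely affect curvature.

\begin{lemma}[Hiding a chain]\label{lem:6}
Let $f$ be a chain and let $T<n$. Below, $U,V\in\R^{m\times n}$ have orthonormal columns, and $(\hat x,\hat y)$ is the output of an algorithm making $T$ queries.

(a) Let $m=2n$, and let $f_0$ be a fixed differentiable function. For every deterministic algorithm, there are $U,V$ such that its output on $f(U^\top x,V^\top y)+f_0(x,y)$ satisfies $(U^\top\hat x,V^\top\hat y)_{\ge T+1}=0$.

(b) Suppose that $f$ is convex-concave and separately $L_0$-smooth, with $|\nabla f|\le G_0$ on $\B\times\B$. For all $\nu,\delta>0$, there are a dimension $m$ and a function $\tilde f$ with $|\tilde f-f|\le\delta$ on $\B\times\B$ such that the following holds. On $\B\times\B\subset\R^m\times\R^m$, every function
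\[
f_{U,V}(x,y)=\tilde f(U^\top x,V^\top y)+\nu(|x|^2-|y|^2)
\]
is $\nu$-strongly convex-concave and separately $(L_0+3\nu)$-smooth, and has gradient norm at most $2G_0+3\nu$. For every randomized algorithm on $\B\times\B$, there are $U,V$ such that its output on $f_{U,V}$ satisfies $|(U^\top\hat x,V^\top\hat y)_{\ge T+1}|\le\delta$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Treat the output as query number $T+1$.

(a) After query $t$, choose column $t$ of $U$ orthogonal to the earlier columns and to the $x$-parts of queries $1,\dots,t$. Choose any remaining columns orthogonal to all queries, and treat $V$ in the same way. The blocks $t,\dots,n$ of the rotated query $t$ then vanish. By the chain property, reply $t$ depends only on the first $t$ columns, so the construction is consistent.

(b) \emph{Gates.} Fix a smooth $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For parameters $R\ge1$ and $\zeta>0$, let $\varphi(w)=|w|^2\theta(|w|/\zeta-1)$ on $\R^2$. Set $\omega_1=1$ and, for $j\ge2$,
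\[
s_j(z)=\zeta^2+\sum_{i\ge j-1}\varphi(z_i),\qquad\omega_j(z)=\theta\Big(\frac1R\ln\frac{s_j(z)}{\zeta^2}\Big).
\]
Define $\tau(z)=(\omega_j(z)z_j)_{j\le n}$ and $\tilde f=f\circ\tau$. The map $\tau$ is smooth and sends $\B\times\B$ into itself.

In the following estimates, $O(\cdot)$ depends only on $n$. We have $|w|^2\le\varphi(w)+4\zeta^2$, $|\nabla\varphi(w)|=O(|w|)$ and $\nabla^2\varphi=O(1)$. Therefore
\begin{align}\label{eq:gate}
|z_{\ge j-1}|=O(\sqrt{s_j}),\qquad\nabla\omega_j=O\Big(\frac1{R\sqrt{s_j}}\Big),\qquad\nabla^2\omega_j=O\Big(\frac1{Rs_j}\Big).
\end{align}

\emph{Curvature.} Let $\gamma(t)=\tau(z+tu)$ with $|u|=1$. By \eqref{eq:gate}, $\gamma'=w+O(1/R)$, where $w=(\omega_ju_j)_j$. Also $\gamma_1''=0$ and $\gamma_j''=O(1/(R\sqrt{s_j}))$ for $j\ge2$.

Let $H$ be a Lipschitz constant of $\nabla f$ on a neighborhood of $\B\times\B$. Comparing $\gamma$ with the point obtained by zeroing its blocks $j-1,\dots,n$, the chain property gives $|\nabla_{z_j}f(\gamma)|=O(H\sqrt{s_j})$. Hence, almost everywhere,
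\[
(f\circ\gamma)''=\lim_{s\to0}\tfrac1s\ip{\nabla f(\gamma+s\gamma')-\nabla f(\gamma)}{\gamma'}+O(H/R).
\]
Replacing $\gamma'$ by $w$ changes the quotient by $O(H/R)$. If $u$ is an $x$-direction, then so is $w$, and the new quotient lies in $[0,L_0]$. For a $y$-direction, it lies in $[-L_0,0]$.

Choose $R$, independently of $\zeta$, so that the total error is at most $\nu$ and $|\gamma'|\le2$. This proves the stated curvature and gradient bounds for $f_{U,V}$. Next, $\omega_j\ne1$ implies $s_j\le e^R\zeta^2$, so $|\tau(z)-z|=O(e^{R/2}\zeta)$. Choose $\zeta$ so that $|\tilde f-f|\le\delta$ and $\sqrt n\zeta\le\delta$.

\emph{Rotation.} On the open set $O_t=\{z:|z_i|<\zeta\text{ for all }i\ge t\}$, we have
\[
\tilde f(z)=\tilde f_t(z):=\tilde f(z_1,\dots,z_t,0,\dots,0).
\]
Draw $U,V$ independently and uniformly, and fix the algorithm's random seed. Consider the surrogate run in which query $t$ is answered with $\tilde f_t$ in place of $\tilde f$. In this run, query $t$ depends only on the first $t-1$ columns of $U$ and $V$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $m-n$. So the rotated query $z^t$ satisfies $\mathbb E|z_i^t|^2\le2/(m-n)$ for $i\ge t$.

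By Markov's inequality and a union bound, $z^t\in O_t$ for all $t\le T+1$ with probability at least $1-2n^2/((m-n)\zeta^2)$. This is at least $1/2$ for large $m$. On this event, the true and surrogate runs coincide by induction on $t$. Averaging over the seed and over $U,V$ gives a fixed pair with the required property.
\end{proof}

Define the difference matrix $K$ by $(Kx)_1=-x_1$ and $(Kx)_i=x_{i-1}-x_i$ for $i\ge2$. Its operator norm is at most $2$, and $(K^\top y)_i=y_{i+1}-y_i$ with $y_{n+1}=0$. Let $\mathbf e_1$ be the first basis vector, and put
\[
h=n^{-1/2},\qquad\Gamma=\{w\in\R^n:h\ge w_1\ge\dots\ge w_n\ge0\},\qquad\xi(x)=h\mathbf e_1+Kx .
\]
A bar denotes projection onto $\Gamma$.

\begin{lemma}\label{lem:7}
(a) If $w\in\Gamma$, then $|\xi(w)|_1\le h$ and $|K^\top w|_1\le h$.

(b) If $w_j=\dots=w_n=0$, then $\bar w_j=\dots=\bar w_n=0$.

(c) For all $u\in\R^n$, we have $|u|_\infty^2\le2|u||Ku|$ and $|u|_\infty^2\le2|u||K^\top u|$.
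\end{lemma}
\begin{proof}
In (a), the entries have constant sign and telescope. For (b), zeroing the tail of $\bar w$ keeps it in $\Gamma$ and does not increase its distance to $w$, and the projection is unique. For (c), write $u_j^2$ as a telescoping sum of differences of squares, starting from either end, and apply Cauchy--Schwarz.
\end{proof}

\subsection{The Convex-Concave Case}
\begin{proof}[Proof of Theorem~\ref{th:5}]
Let $n=\max(T+1,n_0)$ for a large absolute constant $n_0$, and let $A_0=G/L\ge1$. In Lemma~\ref{lem:5}, take $P=Q=\Gamma$, $a=h$ and $B(x,y)=\ip{\xi(x)}{y}$. Define
\begin{align}\label{eq:hard}
f(x,y)=\big(A_0+W(q)\big)B(x,y)&+8d_\Gamma(x)^2+2|Kx|^2+h^2|x|^2\nonumber\\
&-8d_\Gamma(y)^2-2|K^\top y|^2-h^2|y|^2 .
\end{align}
Since $\nabla d_\Gamma^2(w)=2(w-\bar w)$, Lemma~\ref{lem:7}(b) shows that $f$ is a chain.

\emph{Membership in the class.} Expand $B$ around $(\bar x,\bar y)$. By Lemma~\ref{lem:7}(a),
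\[
|B|\le h^2+h\,d_\Gamma(x)+h\,d_\Gamma(y)+2d_\Gamma(x)d_\Gamma(y)\le2(q+h^2).
\]
Both partial gradients of $B$ have norm at most $h+2\sqrt q$. Thus \eqref{eq:small} holds.

Along an $x$-line with velocity $u$, we have $B'=\ip{Ku}{y-\bar y}+\ip{u}{K^\top\bar y}$. By Lemma~\ref{lem:7}(a) and (c),
\[
\frac{(B')^2}{q+h}\le\frac{2q|Ku|^2+2h^2|u|_\infty^2}{q+h}\le2|Ku|^2+4h|u||Ku|\le4|Ku|^2+2h^2|u|^2 .
\]
Lemma~\ref{lem:5} gives $|(WB)''|\le8q''+4|Ku|^2+2h^2|u|^2$. The right side is exactly the second derivative of the three added $x$-terms in \eqref{eq:hard}. Hence $0\le f''\le68|u|^2$.

Along a $y$-line, $B'=\ip{x-\bar x}{K^\top u}+\ip{\xi(\bar x)}{u}$. The same calculation with $K^\top$ gives $-68|u|^2\le f''\le0$. So $f$ is convex-concave and separately $68$-smooth. Lemma~\ref{lem:5} also gives $|\nabla f|\le CA_0$ on $\B\times\B$.

\emph{The gap.} Put $A=A_0+W(0)=A_0+\frac12\ln n$. The unit vector $h\one$ lies in $\Gamma$, and it satisfies $\xi(h\one)=0$ and $|Kh\one|=|K^\top h\one|=h$. Therefore $f(h\one,y)\le3h^2$ for every $y$.

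If $|x_n|\le h/2$, then $B(x,h\one)=h(h-x_n)\ge h^2/2$. By \eqref{eq:W}, $W(q)\ge W(0)-q/h$. Hence
\[
f(x,h\one)\ge\frac{h^2}2\Big(A-\frac{d_\Gamma(x)^2}h\Big)+8d_\Gamma(x)^2-3h^2\ge h^2\Big(\frac A2-3\Big).
\]
Apply Lemma~\ref{lem:6}(b) with $\nu=\delta=h^2$. With probability at least $1/2$, we have $|(U^\top\hat x)_n|\le h^2\le h/2$. Using the comparators $Uh\one$ and $Vh\one$, we then get
\[
\Gap(\hat z)\ge h^2(A/2-6)-2\nu-2\delta\ge\frac A{4n},
\]
provided $n_0$ is so large that $A\ge40$.

Multiply $f_{U,V}$ by $L/C_0$, where $C_0$ is a large absolute constant. The result satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}, and its gap is at least $(G+\frac L2\ln n)/(4C_0n)$. Since $T<n\le CT$ and $G\ge L$, the theorem follows. For deterministic algorithms, Lemma~\ref{lem:6}(a) gives the same bound in dimension $2n$.
\end{proof}

\subsection{The Strongly-Convex-Strongly-Concave Case}
\begin{proof}[Proof of Theorem~\ref{th:6}]
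We amplify a geometrically decaying chain of the type used in~\cite{nes,zhz}. Let $A_0=G/L$ and $\nu=C_0\mu/L\le1$, where $C_0$ is a large absolute constant. In Lemma~\ref{lem:5}, take $P=Q=\sqrt\epsilon\,\B$, $a=2\epsilon$ and $B=\ip{Kx}{y}$. Since $|x|^2+|y|^2\le2(q+a)$, condition \eqref{eq:small} holds. Define
\[
f(x,y)=\big(A_0+W(q)\big)B+8d_P(x)^2+2|Kx|^2-8d_P(y)^2-2|K^\top y|^2+\ip{b}{z_1},
\]
where $b\in\R^2$ is chosen below. This is a chain. The ratio $(B')^2/(q+a)$ is at most $2|Ku|^2$ along $x$-lines and at most $2|K^\top u|^2$ along $y$-lines. As before, $f$ is convex-concave and separately $68$-smooth.

\emph{An almost stationary point.} Put $A=A_0+\ln(1/(2\epsilon))$ and $f^\nu=f+\nu(|x|^2-|y|^2)$. Let $\sigma>0$ solve $A\sigma+4\sigma^2=2\nu$, and let $\rho\in(0,1)$ solve $\rho^{-1/2}-\rho^{1/2}=\sigma$. Then $\ln(1/\rho)\le\sigma\le2\nu/A$. Define
\[
x_i^\circ=\gamma\rho^i,\qquad y_i^\circ=\gamma\rho^{i-1/2},
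\]
with $\gamma>0$ chosen so that $|z^\circ|=\sqrt\epsilon$. At $z^\circ$, both $q$ and $\nabla q$ vanish. For $1<i<n$, direct calculation gives
\[
\partial_{x_i}f^\nu(z^\circ)=x_i^\circ(2\nu-A\sigma-4\sigma^2)=0,\qquad\partial_{y_i}f^\nu(z^\circ)=y_i^\circ(A\sigma+4\sigma^2-2\nu)=0.
\]
Choose $b$ to cancel the gradient in block $1$. Then $|b|\le CA\sqrt\epsilon\le C'A_0$, so $|\nabla f|=O(A_0)$ on $\B\times\B$. Only block $n$ remains, and hence $\eta_n:=|\nabla f^\nu(z^\circ)|\to0$ as $n\to\infty$.

\emph{The distance.} Apply Lemma~\ref{lem:6}(b). Let $z^*$ be the saddle point of $f_{U,V}$, and let $(x',y')=(Ux^\circ,Vy^\circ)$. The function $f_{U,V}$ is within $\delta$ of a $2\nu$-strongly convex-concave function whose gradient at $z'=(x',y')$ has norm $\eta_n$. Therefore
\[
0\ge f_{U,V}(x^*,y')-f_{U,V}(x',y^*)\ge\nu|z^*-z'|^2-3\eta_n-2\delta .
\]
With probability at least $1/2$, it follows that
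\[
|\hat z-z^*|\ge|z^\circ_{\ge T+1}|-\delta-\sqrt{(3\eta_n+2\delta)/\nu}.
\]
As $n\to\infty$ and $\delta\to0$, the right side tends to $\sqrt\epsilon\rho^T\ge\sqrt\epsilon\,e^{-2\nu T/A}$. This is at least $2\epsilon$ when $T\le\frac A{2\nu}\ln\frac1{2\sqrt\epsilon}$.

Multiplying $f_{U,V}$ by $L/C_0$ places it in SC-SC and leaves $z^*$ unchanged. For $\epsilon\le1/16$, we have $\ln\frac1{2\sqrt\epsilon}\ge\frac14\ln\frac1\epsilon$ and $A\ge G/L+\frac34\ln\frac1\epsilon$. Substituting $\nu=C_0\mu/L$ proves the theorem.
\end{proof}

\subsection{The Nonconvex-Strongly-Concave Case}
\begin{proof}[Proof of Theorem~\ref{th:7}]
We arrange for the primal function to behave like the chain of~\cite{c2}, with a stiffness of order $\ln^2n$. Define $\Upsilon$ by $\Upsilon(h)=0$, with $\Upsilon'(s)=-\min(s,h-s)$ on $[0,h]$ and $\Upsilon'=0$ elsewhere. It is $1$-smooth, and $0\le\Upsilon\le\Upsilon(0)=h^2/4$.

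In Lemma~\ref{lem:5}, take $P=\Gamma$, $Q=\{0\}$, $a=h$ and $B=\ip{\xi(x)}{y}$. Condition \eqref{eq:small} follows from $|\xi(x)|\le h+2d_\Gamma(x)$. Let $A=W(0)=\frac12\ln n$, and define the chain
\[
f(x,y)=W(q)B(x,y)+13d_\Gamma(x)^2-13|y|^2+\sum_{i=1}^n\Upsilon(x_i).
\]
Lemma~\ref{lem:5} gives $|(WB)''|\le25|u|^2$ in either block. So $f$ is separately $52$-smooth and $1$-strongly concave in $y$. It satisfies Assumption~\ref{ass:2} with an absolute constant, because $WB$ has bounded gradient and the other terms are jointly smooth. Moreover,
\[
\Phi\ge f(\cdot,0)\ge0,\qquad\Phi(0)\le A^2h^2+\tfrac14\le1,\qquad|y^*(0)|\le Ah\le1 .
\]

We claim that, for all $n$ above an absolute constant,
\begin{align}\label{eq:claim}
x_n=0\quad\Longrightarrow\quad\gamma:=|\nabla\Phi(x)|>h\sqrt A/200 .
\end{align}
Suppose instead that $x_n=0$ and $\gamma\le h\sqrt A/200$. Write $\xi=\xi(x)$, $e=x-\bar x$ and $y=y^*(x)$. By \eqref{eq:small} and \eqref{eq:W}, $|B\dot W|\le2$. So the numbers $c_1=26-2B\dot W$ and $c_2=26+2B\dot W$ lie in $[22,30]$. The equation $\nabla_yf=0$ gives $y=W\xi/c_1$. Therefore
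\[
\nabla\Phi(x)=\beta K^\top\xi+\Upsilon'(x)+c_2e,\qquad\beta=W^2/c_1,
\]
where $\Upsilon'$ acts coordinatewise.

\emph{Step 1: $x$ is close to $\Gamma$.} The point $\bar x-\frac12K^\top\xi(\bar x)$ lies in $\Gamma$. Indeed, its $i$-th entry is $(\bar x_{i-1}+\bar x_{i+1})/2$, with the conventions $\bar x_0=h$ and $\bar x_{n+1}=\bar x_n$. The point $\bar x-\Upsilon'(\bar x)$ has entries $\min(2\bar x_i,h)$, so it also lies in $\Gamma$. The projection inequality gives
\[
\ip{K^\top\xi(\bar x)}{e}\ge0,\qquad\ip{\Upsilon'(\bar x)}{e}\ge0 .
\]
Since $\xi=\xi(\bar x)+Ke$ and $\Upsilon'$ is $1$-Lipschitz, we obtain $\gamma|e|\ge\beta|Ke|^2+21|e|^2$. Hence $|e|\le\gamma/21$ and $|Ke|^2\le\gamma^2/\beta$.

It follows that $|\xi|\le3h\sqrt A$ and $|y|\le hA^{3/2}$. Thus $q\le2h^2A^3\le h$ for large $n$. This gives $W\ge\ln\frac1{2h}\ge A/2$ and $\beta\ge A^2/120$.

\emph{Step 2: an energy identity.} Let $v=\nabla\Phi(x)-c_2e$, so that $|v|\le3\gamma$. Set $x_0=h$, $x_{n+1}=0$ and $\xi_{n+1}=0$. Then
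\[
v_i=\beta(\xi_{i+1}-\xi_i)+\Upsilon'(x_i),\qquad\xi_i+\xi_{i+1}=x_{i-1}-x_{i+1}.
\]
By smoothness of $\Upsilon$,
\[
\Upsilon'(x_i)(\xi_i+\xi_{i+1})\le\Upsilon(x_{i-1})-\Upsilon(x_{i+1})+\tfrac12(\xi_i^2+\xi_{i+1}^2).
\]
Multiply the formula for $v_i$ by $\xi_i+\xi_{i+1}$ and sum over $i=j,\dots,n$. With $E=|\xi|^2+6\gamma|\xi|$, we get
\[
\beta\xi_j^2\le\Upsilon(x_{j-1})+\Upsilon(x_j)-h^2/2+E.
\]
Since $\Upsilon\le h^2/4$, this gives $\beta|\xi|_\infty^2\le E$. Taking $j=1$ and using $\Upsilon(h)=0$, it also gives $E\ge h^2/4$.

\emph{Step 3: a contradiction.} We now have $h\le2\sqrt E$ and $\gamma\le\sqrt{EA}/100$. By Lemma~\ref{lem:7}(a),
\[
|\xi|^2=\ip{\xi}{\xi(\bar x)}+\ip{\xi}{Ke}\le h|\xi|_\infty+\tfrac12|\xi|^2+\tfrac12|Ke|^2 .
\]
Therefore $|\xi|^2\le4E/\sqrt\beta+\gamma^2/\beta\le45E/A$. Substituting into the definition of $E$,
\[
E\le\frac{45}AE+\frac{6\sqrt{45}}{100}E<E
\]
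once $A\ge100$. This contradiction proves \eqref{eq:claim}.

\emph{Conclusion.} Apply Lemma~\ref{lem:6}(a) to the chain $f+13|y|^2$, with $f_0=-13|y|^2$ on the larger space. The resulting function has the same constants as $f$, and its primal function is $\Phi(U^\top x)$. Multiplying it by $L/C_0$ places it in NC-SC. By \eqref{eq:claim}, any deterministic algorithm making fewer than $n$ queries can be forced to output a point whose primal gradient has norm greater than $c'L\sqrt{(\ln n)/n}$. This exceeds $\epsilon$ for $n=\lceil c(L/\epsilon)^2\ln(L/\epsilon)\rceil$, provided $c$ and $\epsilon/L$ are sufficiently small.
\end{proof}

\end{document}
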